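# Square-Root Error Bounds for Minimizing the Maximum Lateness on a Single Machine with Release Times under Periodic Non-Availability Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kacem and Kellerer gave approximation schemes for minimizing the maximum lateness of jobs with release and delivery times when the machine, or its operator, is unavailable during one interval. We ask what can be guaranteed when the non-availability returns with period $\tau$, as nights and weekends do. For $n$ jobs and any periodic calendar of machine and operator intervals, we give a polynomial algorithm with absolute error $p_{\max}+O(\sqrt{\tau L^*_{\max}\log n}+\tau\log n)$. Unless P = NP, the exponent $1/2$ cannot be lowered, even with one interval per period and no release times. The reduction uses Behrend's progression-free sets. Without release times, we also determine the exponents of the trade-off between the errors in makespan and in maximum lateness. Finally, if the calendar is only nearly periodic, an error of order $T/\log T$ periods over a horizon of $T$ periods is unavoidable unless P = NP.

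## 1 Introduction

A set $J$ of $n\ge 2$ jobs is to be processed on one machine, one job at a time and without preemption. Job $j$ has a processing time $p_j\ge1$, a release time (head) $r_j\ge0$ and a delivery time (tail) $q_j\ge0$, all integers. If it starts at time $s_j\ge r_j$, it completes at time $C_j=s_j+p_j$. We write $L_{\max}=\max_j\{C_j+q_j\}$, $C_{\max}=\max_jC_j$ and $p_{\max}=\max_jp_j$. Optimal values carry a star.

No job may run during a *machine non-availability* (MNA) interval. During an *operator non-availability* (ONA) interval a job may run, but it may not start or complete. A *periodic calendar* consists of an integer period $\tau$ and a list of nonempty open subintervals of $[0,\tau]$ with integer endpoints, each of type MNA or ONA. These intervals are repeated every $\tau$ time units. The calendar is part of the input, and we assume that each job fits somewhere in it. We study three scenarios.

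- **Scenario 1:** the calendar is periodic and $L_{\max}$ is minimized. We denote this problem by $1,per|r_j|L_{\max}$.
- **Scenario 2:** the calendar is periodic, all release times are zero, and we are given an integer deadline $d$ that some feasible schedule meets. Let $L^*_{\max}(d)$ be the smallest maximum lateness of such a schedule. We want to exceed both $d$ and $L^*_{\max}(d)$ by little.
- **Scenario 3:** the calendar is only nearly periodic. There is one availability window per period, and its length varies slightly from one period to the next.

Even for the makespan with one MNA interval per period, no worst-case ratio below 2 is possible unless P = NP [14]. Such a ratio says little about a horizon of many periods. We therefore measure the *absolute error*, the difference between the value found and the optimum. Logarithms have base 2, and $\tilde O$ hides fixed powers of $\log n$.

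Without non-availability, the problem has a polynomial time approximation scheme (PTAS) by Hall and Shmoys [11]. Kacem and Kellerer [15] obtained a PTAS for one MNA interval, for one ONA interval, for a common deadline, and for the Pareto frontier of $L_{\max}$ and $C_{\max}$. Our question arises by letting their interval recur.

For periodic MNA intervals, Liao and Chen [17] gave a heuristic and a branch-and-bound algorithm for the maximum tardiness. Arbib and Marinelli [2] studied the related problem of bin packing with due dates. ONA intervals were introduced by Brauner et al. [5]. Rapine et al. [20] considered the makespan under periodic ONA intervals that are shorter than every job, and ruled out a fully polynomial scheme.

With one MNA interval per period and neither heads nor tails, our problem is essentially bin packing. There, Karmarkar and Karp [16] achieved an error of $O(\log^2 \mathrm{OPT})$ bins, and Hoberg and Rothvoss [12] achieved $O(\log \mathrm{OPT})$. A recent preprint [18] shows that every constant error is NP-hard to achieve. One might hope that a polylogarithmic error remains possible when tails are added. We show that it does not, and we find the right exponent.

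The table summarizes our results. Errors are counted in periods, and $T$ is the optimal value (in Scenario 2, the deadline) rounded up to whole periods. The constants $\varepsilon>0$ and $0<\theta\le1/2$ are fixed rationals, and $c>0$ is a suitable constant.

| Problem | Polynomial time | NP-hard |
|---|---|---|
| Scenario 1 | $p_{\max}/\tau+O(\sqrt{T\log n}+\log n)$ | $T^{1/2-\varepsilon}$ |
| Scenario 2, errors in $(C_{\max},L_{\max})$ | $(\tilde O(T^{\theta}),\tilde O(T^{1-\theta}))$ | $(T^{\theta-\varepsilon},T^{1-\theta-\varepsilon})$ |
| Scenario 3 | not studied | $cT/\log T$ |

The lower bounds hold with $n=O(T)$, $p_{\max}<2\tau$, no release times, and one interval per period of either type. We know of no earlier error bound of this order for periodic calendars with heads and tails, and of no earlier lower bound that is a power of $T$.

Several tools come from elsewhere. The algorithm uses multiplicative weights [19] and position variables as in the arc-flow model of bin packing [21]. It rounds by halving the support while preserving group sums, an idea from bin packing and the discrepancy of permutations [16, 4, 7]. It joins cycles in the manner of Gilmore and Gomory [10] and Garfinkel [9]. Sets without averages have been used before in reductions to exact packing and subset sum problems [13, 1]. Here their density determines the size of an approximation gap.

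Section 2 adapts Schrage's algorithm to periodic calendars. Section 3 gives the algorithm for Scenarios 1 and 2, and Section 4 the matching lower bounds. Section 5 treats Scenario 3, and Section 6 concludes. Two proofs are deferred to the appendices.

## 2 Schrage's Algorithm on Batches

Whenever the machine is free, Schrage's algorithm starts a released job with the largest tail, waiting for the next release if necessary. For a nonempty set $F$ of jobs, let $r(F)$ be its smallest head, $q(F)$ its smallest tail and $p(F)$ its total processing time. Without non-availability, Schrage's schedule satisfies

$$C_{\max}=\max_F\{r(F)+p(F)\},\qquad L_{\max}\le\max_F\{r(F)+p(F)+q(F)\}+p_{\max}. \tag{1}$$

The term $p_{\max}$ can be omitted if all heads are zero. See Carlier [6] or [15, Section 2].

Now fix a periodic calendar. A time $s$ is *admissible* for job $j$ if processing $j$ in $[s,s+p_j]$ respects all MNA and ONA intervals. The admissible times form a $\tau$-periodic union of closed intervals with integer endpoints. By shifting jobs to the left, we may restrict attention to integer starting times.

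A *batch* of length $u\tau$, with $u$ an integer, is a nonempty set of jobs scheduled without overlap at admissible times within $[0,u\tau]$. Release times are ignored inside the batch. Its *head* is the largest release time of its jobs, rounded up to a multiple of $\tau$. Its *tail* is the largest tail of its jobs.

Given a partition of $J$ into batches, we treat the batches as jobs and run Schrage's algorithm without the calendar. Every batch then starts at a multiple of $\tau$. Hence we obtain a feasible schedule of $J$, whose makespan and maximum lateness are at most those of the batch schedule.

A single job $j$ forms a batch of length at most $p_j+2\tau$. Let $\sigma_0$ be the schedule obtained from these $n$ batches. For the original jobs, the two maxima in (1) are lower bounds on $C_{\max}$ and $L_{\max}$ in any feasible schedule $\sigma$. Therefore

$$C_{\max}(\sigma_0)\le C_{\max}(\sigma)+(2n+1)\tau,\qquad L_{\max}(\sigma_0)\le L_{\max}(\sigma)+p_{\max}+(2n+3)\tau. \tag{2}$$

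Again, $p_{\max}$ can be omitted if all heads are zero.

## 3 Algorithm for the first two scenarios: $1,per|r_j|L_{\max}$

Fix integers $d,L\ge1$. A *target schedule* is a feasible schedule with $C_{\max}\le d$ and $L_{\max}\le L$. We cut the horizon into $m$ blocks and choose, for almost every job, a block and a starting time modulo $\tau$. The jobs of each block are then assembled into one batch. Fewer blocks displace the jobs further, while each block costs $O(\log n)$ additional periods.

### 3.1 Defining blocks, options and loads

Let $T=\lceil d/\tau\rceil$, and let $m$ be an integer with $1\le m\le T$. Set $B=\lceil T/m\rceil$ and $\beta=B\tau$, so that

$$d\le m\beta\le d+m\tau. \tag{3}$$

*Block* $b$, for $b=1,\dots,m$, is the interval $[(b-1)\beta,b\beta]$. For an integer $t$, *cell* $t$ is the interval $[t,t+1]$, and its *clock* is $t\bmod\tau$. Each block has $B$ cells of each clock.

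An *option* of job $j$ is a pair $o=(j,s)$, where $s$ is an admissible integer with $s\ge r_j$ and $s+p_j\le\min\{d,L-q_j\}$. It occupies the cells $s,\dots,s+p_j-1$. It is *inner* if these cells lie in one block, and *crossing* otherwise. Let $v_o(b,y)$ be the number of its cells that lie in block $b$ and have clock $y$.

An *assignment* $x$ gives each option a mass $x_o\ge0$, such that the options of each job have total mass 1. A job is *split* if at least two of its options have positive mass. Define

$$\mathrm{load}_x(b,y)=\sum_o x_o\,v_o(b,y).$$

A target schedule gives an assignment in which all loads are at most $B$ and at most $m-1$ jobs use crossing options.

**Lemma 1.** *In time polynomial in the input size and $T$, one can either conclude correctly that there is no target schedule, or find an assignment in which all loads are at most $B+1$ and the crossing options have total mass at most $2m$.*

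**Proof.** See Appendix 1. ∎

Set $D=1+36\log n$.

**Lemma 2.** *The assignment of Lemma 1 can be transformed in polynomial time into one in which all loads are at most $B+D$, the crossing options have total mass at most $2m$, and at most $4m+11$ jobs are split.*

**Proof.** See Appendix 2. ∎

The next lemma shows that a bound on the load of each clock is enough to sequence the jobs.

**Lemma 3.** *Suppose that one option is chosen for each job of a nonempty set $H$. Suppose also that, for every clock $y$, these options occupy at most $h$ cells of clock $y$, counted with multiplicity. Then $H$ can be arranged into a batch of length $(h+1)\tau$, in time polynomial in the input size and $h$.*

**Proof.** Wind the time axis around a circle of circumference $\tau$. Each chosen option becomes a directed arc, which may go around several times. Mark the point 0 and all endpoints of arcs. The marks cut the circle into at most $2n+1$ segments, each covered at most $h$ times. Add copies of the segments as dummy arcs until each segment is covered exactly $h$ times. All arcs together now have length $h\tau$.

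The coverage is the same on both sides of each mark, so as many arcs start there as end there. The arcs therefore decompose into directed cycles. Choose a mark on each cycle, and order the cycles so that these marks satisfy $0\le y_1\le y_2\le\dots<\tau$.

Starting at time 0, wait $y_1$ units and run through the first cycle, treating dummy arcs as idle time. This ends at clock $y_1$. Then wait $y_2-y_1$ units, run through the second cycle, and so on. The total waiting time is less than $\tau$. Every job keeps its starting time modulo $\tau$, so it starts at an admissible time. ∎

### 3.2 Description of the algorithm

**Algorithm** $\mathrm{Clock}(I,d,L,m)$

**Input:** An instance $I$ with a periodic calendar, and integers $d,L\ge1$ and $1\le m\le\lceil d/\tau\rceil$.

**Output:** A feasible schedule, or the answer that no target schedule exists.

1. Apply Lemma 1. If it excludes a target schedule, reject.
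2. Apply Lemma 2, and let $x$ be the result. Call a job *settled in block* $b$ if it has an inner option in block $b$ of mass 1. Call all other jobs *loose*.
3. For each block $b$, let $h_b$ be the largest load that its settled jobs put on one clock. If $h_b>0$, arrange these jobs into a batch of length $(h_b+1)\tau$ by Lemma 3.
4. Make each loose job $j$ a batch of length at most $p_j+2\tau$.
5. Schedule the batches by Schrage's algorithm.

### 3.3 Proof of the error bounds

**Theorem 4.** *Algorithm Clock runs in time polynomial in the input size and $\lceil d/\tau\rceil$. It rejects only if there is no target schedule. When it does not reject, it returns a feasible schedule with*

$$L_{\max}\le L+p_{\max}+3d/m+O(m\tau\log n), \tag{4}$$

$$C_{\max}\le d+d/m+O(m\tau\log n). \tag{5}$$

*If all release times are zero, $p_{\max}$ can be omitted from (4), and $d/m$ from (5).*

**Proof.** Only the two bounds remain to be shown. A loose job is split or has a crossing option of mass 1. Hence the number $\ell$ of loose jobs is at most $6m+11$.

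Let $f_b(y)$ be the part of $\mathrm{load}_x(b,y)$ that comes from loose jobs. Put

$$V_b=\sum_y f_b(y),\qquad \omega_b=\max_y f_b(y)-\min_y f_b(y).$$

For a single option $o$, the function $y\mapsto v_o(b,y)$ varies by at most 1. It is constant unless block $b$ contains the first or the last cell of $o$. Thus $\sum_b\omega_b\le2\ell$.

At a clock $y$ where the settled load equals $h_b$, we have $h_b+f_b(y)\le B+D$. Moreover $V_b\le\tau(f_b(y)+\omega_b)$. It follows that

$$h_b\tau+V_b\le\beta+(D+\omega_b)\tau. \tag{6}$$

Let $F$ be a nonempty set of batches. Let $\mathcal B$ be the set of blocks that contain a cell of a positive-mass option of some job in these batches. The loose jobs in $F$ have total processing time at most $\sum_{b\in\mathcal B}V_b$. By (6),

$$p(F)\le\sum_{b\in\mathcal B}\big((h_b+1)\tau+V_b\big)+2\ell\tau\le|\mathcal B|\beta+E, \tag{7}$$

where $E=(m(D+1)+4\ell)\tau=O(m\tau\log n)$.

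For each $b\in\mathcal B$ there is a batch in $F$ all of whose jobs have an option with a cell in block $b$. These jobs satisfy $r_j\le b\beta$ and $(b-1)\beta\le L-q_j$. Since $b\beta$ is a multiple of $\tau$, we obtain $r(F)\le b\beta$ and $(b-1)\beta\le L-q(F)$. So all blocks of $\mathcal B$ lie within

$$\big[\max\{0,r(F)-\beta\},\ \min\{m\beta,\,L-q(F)+\beta\}\big].$$

Together with (7), this gives

$$r(F)+p(F)+q(F)\le L+2\beta+E,\qquad r(F)+p(F)\le m\beta+\min\{r(F),\beta\}+E.$$

No batch is longer than $p_{\max}+\beta+E$. Applying (1) to the batches and using (3) yields (4) and (5). If all release times are zero, then $r(F)=0$ and the last term of (1) is absent. ∎

**Theorem 5.** *For every periodic calendar, feasible schedules with the following guarantees can be found in polynomial time.*

*(a) In Scenario 1,*
$$L_{\max}\le L^*_{\max}+p_{\max}+O\big(\sqrt{\tau L^*_{\max}\log n}+\tau\log n\big).$$

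*(b) For the makespan with release times,*
$$C_{\max}\le C^*_{\max}+O\big(\sqrt{\tau C^*_{\max}\log n}+\tau\log n\big).$$

*(c) In Scenario 2, for each fixed rational $0<\theta\le1/2$ and with $T=\lceil d/\tau\rceil$,*
$$C_{\max}\le d+O(\tau T^{\theta}\log n)\quad\text{and}\quad L_{\max}\le L^*_{\max}(d)+O(\tau T^{1-\theta}\log n).$$

*(d) For the makespan without release times, $C_{\max}\le C^*_{\max}+O(\tau\log n)$.*

**Proof.** (a) For a trial value $L$, run Clock with $d=L$ and $m=\lceil\sqrt{T/\log n}\,\rceil$, where $T=\lceil L/\tau\rceil$. If $L=n^2\tau$ is rejected, then $n\tau\le\sqrt{\tau L^*_{\max}}$, and $\sigma_0$ suffices by (2). Otherwise, binary search finds an accepted value $L\le n^2\tau$ such that $L=1$ or $L-1$ is rejected. Then $L\le L^*_{\max}$, and (4) gives the bound. Every call has $T\le n^2$ and takes polynomial time.

(b) Set all tails to zero and argue as in (a), using (5).

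(c) If $T^\theta\ge n$, then $\sigma_0$ suffices by (2). Otherwise $T<n^{1/\theta}$ is polynomial. Take $m=\lceil T^\theta\rceil$, use binary search for $L\le d+\max_jq_j$, and apply the last statement of Theorem 4.

(d) Set all tails to zero. If some $p_j$ exceeds $2\tau$, the calendar has no MNA interval, so admissibility depends only on $p_j\bmod\tau$. Shorten each such job by a multiple of $\tau$ to a length in $]\tau,2\tau]$. Shifting the later jobs accordingly maps the feasible schedules of the two instances onto each other and changes the makespan by a fixed amount. The new optimum is at most $4n\tau$. Now use binary search with $d=L$ and $m=1$. ∎

If the calendar has an MNA interval, then $p_{\max}<\tau$, and this term disappears from (a). For a single MNA interval per period, (d) is a bin packing bound of the kind known from [12]. We include it to show that the square root is caused by heads or tails, whatever the periodic calendar.

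## 4 Lower bound for the first two scenarios: $1,per||L_{\max}$

Fix a rational $0<\lambda<1$. The calendar in this section has a single interval per period, of length $\lambda\tau$. Constants may depend on $\lambda$.

We line up many copies of a hard packing instance. If the instance has no solution, each copy must waste space or share a window with another copy. Labels from a progression-free set ensure that sharing with a nearby copy also wastes space. Sharing with a distant copy may waste nothing, but it cannot happen often unless the lateness is large.

### 4.1 Defining the jobs

We reduce from Numerical 3-Dimensional Matching, which is strongly NP-complete [8, problem SP16]. Its input is an integer $Z$ and three lists $z^1,z^2,z^3$, each of $\nu$ positive integers smaller than $Z$, with total sum $\nu Z$. The question is whether they can be divided into $\nu$ triples of sum $Z$, each containing one entry of each list. By scaling, we assume that $Z/(1-\lambda)$ is an integer.

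By Behrend's theorem [3], for every $M$ there is a set $S\subseteq\{1,\dots,M\}$ of size

$$R\ge M\,2^{-O(\sqrt{\log M})} \tag{8}$$

in which $a+a'=2a''$ implies $a=a'=a''$. His set consists of integers whose digit vectors lie on a common sphere. It can be found by enumeration in time polynomial in $M$.

Let $N$ and $M$ be parameters. We make $N$ copies of the matching instance. Copy $i$ receives a *label* $a_i\in S$, where the labels run cyclically through $S$. Thus distinct copies with the same label have indices at least $R$ apart. Set

$$k=\lceil2/\lambda\rceil\ge3,\quad G=13k,\quad W=4Z,\quad U=4kMW,\quad A=(kG+31)U+Z.$$

For $e=1,\dots,\nu$, copy $i$ has three *main jobs*, of types 1, 2 and 3, with lengths

$$(G+9)U+a_iW+z^1_e,\qquad (G+10)U+a_iW+z^2_e,\qquad (G+12)U-2a_iW+z^3_e.$$

It also has $(k-3)\nu$ *fillers* of length $GU$. So each copy has $k\nu$ jobs, of total length $\nu A$. All lengths lie in $[GU,(G+13)U]$, and hence

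$$\frac{A}{k+1}<p_j<\frac{2A}{k}\le\lambda A. \tag{9}$$

The period is $\tau=A/(1-\lambda)$, an integer because $Z$ divides $A$. The non-availability interval is $]A,\tau[$. *Window* $t$ is the interval $[(t-1)\tau,(t-1)\tau+A]$. By (9), a window holds at most $k$ jobs, and no job can span a non-availability interval. Thus each job lies within a window, whether the intervals are of type MNA or ONA.

If the matching instance has a solution, then copy $i$ exactly fills the windows $(i-1)\nu+1,\dots,i\nu$. Each of them receives one triple and $k-3$ fillers.

### 4.2 Proof of the lower bound

**Lemma 6.** *Suppose that the matching instance has no solution. Let $\Delta_1,\Delta_2\ge0$ be integers. Suppose that the jobs are packed into the first $N\nu+\Delta_1$ windows, with every job of copy $i$ in the first $i\nu+\Delta_2$ windows. Then*

$$\Delta_1\ge\frac{NZ}{2kA}\qquad\text{or}\qquad\Delta_2\ge\frac{R}{2k(k+1)}-\nu.$$

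**Proof.** Call one of the first $N\nu+\Delta_1$ windows *tight* if its unused length is less than $Z$. The total unused length is $\Delta_1A$, so at most $\Delta_1A/Z$ of these windows are not tight.

Consider a tight window. The total length of its jobs, minus $(kG+31)U$, lies in $]0,Z]$. The window has exactly $k$ jobs, because $(k-1)(G+13)U<kGU$. In each job length, the terms that do not involve $U$ add up to at most $2MW$ in absolute value. Over $k$ jobs they add up to at most $U/2$ in absolute value. Since $Z<U/2$, the numbers $n_1,n_2,n_3$ of main jobs of the three types must satisfy

$$9n_1+10n_2+12n_3=31.$$

The only solution in nonnegative integers is $n_1=n_2=n_3=1$. Let $a,a',a''$ be the labels of these three jobs, and let $z$ be the sum of their list entries. Then

$$0<(a+a'-2a'')W+z\le Z,\qquad 0<z<3Z.$$

As $W=4Z$, this forces $a+a'=2a''$. Hence the three labels are equal, and $z\le Z$.

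Call a tight window *mixed* if its three main jobs do not all belong to one copy. To count these windows, give a job $j$ of copy $i$ in window $t_j$ the *slack*

$$\xi_j=i\nu+\Delta_2-t_j\ge0.$$

A mixed window contains jobs of two copies whose indices differ by at least $R$. The job of the later copy has slack at least $R\nu$.

The total length of all jobs is $N\nu A$, and each window holds at most $A$. Therefore $\sum_jp_jt_j\ge A\cdot N\nu(N\nu+1)/2$, and

$$\sum_jp_j\xi_j\le\nu A\sum_{i=1}^N(i\nu+\Delta_2)-A\frac{N\nu(N\nu+1)}2=AN\nu\Big(\Delta_2+\frac{\nu-1}2\Big).$$

By (9), each mixed window contributes at least $AR\nu/(k+1)$ to the left side. So there are at most $(k+1)N(\Delta_2+\nu)/R$ mixed windows.

Every copy has a main job in a window that is mixed or not tight. Otherwise its main jobs would form $\nu$ triples, each with one job of each type and with $z\le Z$. These $\nu$ sums total $\nu Z$, so they would all equal $Z$, and the matching instance would have a solution. Since a window holds at most $k$ jobs,

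$$\frac Nk\le\frac{\Delta_1A}{Z}+\frac{(k+1)N(\Delta_2+\nu)}R.$$

One of the two terms on the right is at least $N/(2k)$, which proves the lemma. ∎

In the next theorem, case (iii) shows that the result is not an artifact of short jobs. There every job spans an ONA interval, as is possible in the setting of [20].

**Theorem 7.** *Fix rationals $0<\lambda<1$ and $0<\varepsilon<\theta\le1/2$. Consider instances without release times whose calendar has one interval of length $\lambda\tau$ per period, in any one of the following cases:*

*(i) the interval is of type MNA;*

*(ii) it is of type ONA, and $p_j<\lambda\tau$ for all $j$;*

*(iii) it is of type ONA, and $\tau<p_j<2\tau$ for all $j$.*

*Given such an instance and an integer $T=\Theta(n)$, it is strongly NP-hard to distinguish between these two situations:*

- *some feasible schedule has $C_{\max}\le L_{\max}\le T\tau$;*
- *every feasible schedule has $C_{\max}>(T+T^{\theta-\varepsilon})\tau$ or $L_{\max}>(T+T^{1-\theta-\varepsilon})\tau$.*

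**Proof.** We may assume that $\nu$ exceeds any given constant. Take $N=\nu^{\lceil1/\varepsilon\rceil}$ and $M=\lceil N^{1-\theta}\rceil$. All numbers in the construction are polynomial in $\nu$ and $Z$.

In each case we will have $T=\Theta(N\nu)$, and so $T=O(N^{1+\varepsilon})$. Put $\Delta_1=\lceil T^{\theta-\varepsilon}\rceil$ and $\Delta_2=\lceil T^{1-\theta-\varepsilon}\rceil$. Then

$$\Delta_1\le\Delta_2,\qquad \Delta_1=O(N^{\theta-\varepsilon^2}),\qquad\Delta_2=O(N^{1-\theta-\varepsilon^2}).$$

On the other hand, $A/Z=O(M)$ gives $NZ/A=\Omega(N^\theta)$. By (8) we have $R\ge N^{1-\theta-o(1)}$, while $\nu\le N^{1/3}$. So both alternatives of Lemma 6 fail for large $\nu$.

It therefore suffices to show two things. First, a solution of the matching instance gives a schedule with $L_{\max}\le T\tau$. Second, a feasible schedule with

$$C_{\max}\le(T+\Delta_1)\tau,\qquad L_{\max}\le(T+\Delta_2)\tau \tag{10}$$

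gives a packing as in Lemma 6.

*Cases (i) and (ii).* Let $T=N\nu$, and give copy $i$ the tail $(N-i)\nu\tau$. The packing at the end of Section 4.1 has $L_{\max}\le T\tau$. Under (10), all jobs complete by time $(N\nu+\Delta_1)\tau$, and those of copy $i$ complete by time $(i\nu+\Delta_2)\tau$. This is the required packing.

*Case (iii).* Lengthen every job by $\tau$. Let $T=(k+1)N\nu$, and give copy $i$ the tail $(k+1)(N-i)\nu\tau$. Delaying the start of the $u$-th job by $(u-1)\tau$, for every $u$, turns a feasible schedule of the original jobs into one of the lengthened jobs. This map is a bijection, and it increases the $u$-th completion time by $u\tau$.

If the matching instance has a solution, the jobs of copy $i$ have positions $u\le ki\nu$. They complete by time $(k+1)i\nu\tau$, so $L_{\max}\le T\tau$.

Conversely, take a schedule of the lengthened jobs that satisfies (10). The corresponding original schedule has makespan at most $(T+\Delta_1-kN\nu)\tau$, so it uses only the first $N\nu+\Delta_1$ windows. Suppose that its $u$-th job belongs to copy $i$ and lies in window $t$. The $kN\nu-u$ later jobs lie in windows $t,\dots,N\nu+\Delta_1$, which gives $u\ge k(t-1-\Delta_1)$. The lengthened job completes after time $(t-1+u)\tau$. By (10),

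$$(k+1)(t-1)-k\Delta_1<(k+1)i\nu+\Delta_2.$$

Since $\Delta_1\le\Delta_2$, we get $t\le i\nu+\Delta_2$, as required. ∎

**Corollary 8.** *Suppose that P ≠ NP, and fix $0<\varepsilon<1/2$. In each of the cases (i)–(iii), no polynomial algorithm guarantees any of the following:*

*(a) an error $\tilde O\big(p_{\max}+\tau(L^*_{\max}/\tau)^{1/2-\varepsilon}\big)$ for the maximum lateness without release times;*

*(b) an error $\tilde O\big(p_{\max}+\tau(C^*_{\max}/\tau)^{1/2-\varepsilon}\big)$ for the makespan with release times;*

*(c) errors $\tilde O(\tau T^{\theta_1})$ in makespan and $\tilde O(\tau T^{\theta_2})$ in maximum lateness in Scenario 2, where $T=\lceil d/\tau\rceil$ and the fixed exponents $\theta_1,\theta_2>0$ satisfy $\theta_2<1/2$ or $\theta_1+\theta_2<1$.*

**Proof.** (a) Use Theorem 7 with $\theta=1/2$ and a smaller value of $\varepsilon$. Since $C_{\max}\le L_{\max}$, its second situation bounds $L^*_{\max}$ from below. The factors $\log n$ and the term $p_{\max}<2\tau$ are negligible.

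(b) Let $H\equiv A\pmod\tau$. The reflection $t\mapsto H-t$ preserves the calendar. It maps the schedules with $L_{\max}\le H$ onto the schedules with release times $r_j=q_j$ and $C_{\max}\le H$. The two optima therefore differ by less than $\tau$, and the gap in (a) carries over.

(c) Set $d=T\tau$. If $\theta_2<1/2$, argue as in (a). Otherwise choose a rational $\theta$ with $\theta_1<\theta<1-\theta_2\le1/2$, and apply Theorem 7 with a small enough $\varepsilon$. In both cases, we run the algorithm for its polynomial time bound and check the schedule it returns, if any. ∎

With Theorem 5(c), this settles the exponents in Scenario 2. Unless P = NP, positive rational exponents $(\theta_1,\theta_2)$ are attainable, up to logarithmic factors, exactly when $\theta_2\ge1/2$ and $\theta_1+\theta_2\ge1$.

## 5 Lower bound for the third scenario: nearly periodic calendars

Algorithm Clock relies on being able to postpone a batch by whole periods at no further cost. We now show that an arbitrarily small relative perturbation of the calendar destroys the square-root bound.

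Fix $0<\eta<1/2$. Window $t$ is now $[(t-1)\tau,(t-1)\tau+A_t]$. The input lists lengths $A_1,\dots,A_T\in[\tau/2,(1/2+\eta)\tau]$, and all later windows have length $\tau/2$. The gaps between the windows are all of type MNA or all of type ONA.

**Theorem 9.** *There is a constant $c>0$ such that, for these calendars, it is strongly NP-hard to distinguish $L^*_{\max}\le T\tau$ from $L^*_{\max}>(T+cT/\log T)\tau$. This holds for either type of interval, with $n=3T$ and without release times.*

**Proof.** We reduce from 3-Partition [8, problem SP15]. Given $3\nu$ positive integers $z_e<Z$ of total sum $\nu Z$, it is strongly NP-complete to decide whether they can be divided into triples of sum $Z$. Set

$$g=3+\lceil\log_{3/2}(3\nu)\rceil,\qquad U=\lceil1/\eta\rceil4^gZ,\qquad\tau=6U,\qquad T=(g+1)\nu.$$

There are stages $0,\dots,g$. Stage $i$ owns the windows $i\nu+1,\dots,(i+1)\nu$ and $3\nu$ jobs with tail $(g-i)\nu\tau$.

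- In stage 0, the windows have length $3U+4^gZ$ and the jobs have lengths $U+4^gz_e$.
- In stage $i\ge1$, the windows have length $3U+3\cdot4^{g-i}$ and the jobs have length $U+4^{g-i}$.

All jobs are longer than $U$ and shorter than every gap. So each job lies within a window, and a window holds at most three jobs. If the 3-Partition instance has a solution, every stage fills its own windows, and $L^*_{\max}\le T\tau$.

Suppose that it has no solution, and that a feasible schedule has $L_{\max}\le(T+\nu)\tau$. Then every job of stage $i$ is finished by the end of stage $i+1$, for $i<g$. A window of stage $i+1$ that contains a job of an earlier stage holds at most two jobs, because $4^{g-i}>3\cdot4^{g-i-1}$.

Count three places per window, and let $u_i$ be the number of unused places in stages $0,\dots,i$. For $i<g$, at least $u_i$ jobs of stages $0,\dots,i$ are processed in stage $i+1$. Hence $u_i\le3\nu$. These jobs occupy at least $u_i/2$ windows, each with an unused place. Hence $u_{i+1}\ge\frac32u_i$.

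Since there is no solution, some job of stage 0 is processed in stage 1, so $u_1\ge1$. It follows that $u_{g-1}\ge(3/2)^{g-2}>3\nu$, a contradiction. The gap is thus more than $\nu$ periods, and $\nu=T/(g+1)=\Omega(T/\log T)$. ∎

## 6 Conclusions

Under a periodic calendar, the makespan without release times can be approximated within $O(\log n)$ periods. Once heads or tails are present, and for jobs no longer than a constant number of periods, the best polynomial-time error over $T$ periods has exponent $1/2$ unless P = NP. This holds for machine and for operator non-availability. Without release times, the exponent for the makespan can be reduced, but the exponent for the maximum lateness then rises by the same amount.

Our bounds determine the exponents but not the lower-order factors. It remains open whether the factor $\sqrt{\log n}$ can be removed, and what the exact order of the error is for nearly periodic calendars.

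## Appendix 1: Proof of Lemma 1

If some job has no option, there is no target schedule. Otherwise, extend each vector $v_o$ by a coordinate $*$, equal to $B/m$ if $o$ is crossing and to 0 if it is inner. There are now $Q=m\tau+1$ coordinates, and all entries lie in $[0,B]$. The vectors of a target schedule add up to at most $B$ in every coordinate.

Set $\gamma=1/(2n^2B^2)$ and $K=4n^2B^2\lceil\log Q\rceil$. Give each coordinate $\kappa$ the weight $w_\kappa=1$, and repeat the following round $K$ times.

1. For each job, choose an option $o$ that minimizes $w\cdot v_o$. Let $u$ be the sum of the $n$ chosen vectors.
2. If $w\cdot u>B\sum_\kappa w_\kappa$, stop and report that there is no target schedule.
3. Multiply each $w_\kappa$ by $1+\gamma u_\kappa$.

Step 2 is correct, because the options of a target schedule would cost at most $B\sum_\kappa w_\kappa$ in total.

Suppose that all rounds are completed, with vectors $u^1,\dots,u^K$. Each round multiplies the total weight by at most $1+\gamma B$. So for every coordinate $\kappa$,

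$$\sum_{i=1}^K\ln(1+\gamma u^i_\kappa)\le\ln Q+K\gamma B.$$

Using $0\le u^i_\kappa\le nB$ and $\ln(1+z)\ge z-z^2$ for $z\ge0$, we obtain

$$\frac1K\sum_{i=1}^Ku^i_\kappa\le B+\gamma n^2B^2+\frac{\ln Q}{K\gamma}\le B+1.$$

Let $x_o$ be the fraction of rounds in which $o$ was chosen. This assignment has all loads at most $B+1$. Its crossing mass is at most $m(B+1)/B\le2m$.

Since $\tau$ is written in binary, the coordinates and options must be handled implicitly. For fixed $o$ and $b$, the function $y\mapsto v_o(b,y)$ changes value at most twice. The weights of a block can therefore be stored as a step function of the clock with at most $2nK+1$ pieces. Each weight is a product of at most $K$ rationals of polynomial size.

Give each cell the weight of its block and clock. Along the time axis, this is a step function with at most $mB(2nK+1)$ pieces. The cost of an option $(j,s)$ is the total weight of its cells, plus $w_*B/m$ if it is crossing. Cut the range of $s$ wherever admissibility changes, and wherever the first or last cell moves to another piece or block. This gives a number of integer intervals that is polynomial in the input size and $T$. On each of them the cost is affine in $s$, so Step 1 only needs to examine the endpoints of the admissible intervals. ∎

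## Appendix 2: Proof of Lemma 2

Suppose that the current assignment $x$ has $n'\ge4m+12$ split jobs. We describe a round that halves their number, preserves the crossing mass, and raises every load by at most 36. At most $\log n$ such rounds prove the lemma.

Let $\mathcal O$ be the set of positive-mass options of the split jobs. Its total mass is $n'$. Order $\mathcal O$ in two ways: lexicographically by the block and clock of the first cell, and lexicographically by the block and clock of the last cell. Cut each order into consecutive groups, closing a group as soon as its mass reaches 8. Each order has at most $n'/8+1$ groups, and each group has mass less than 9.

Consider the nonnegative vectors $x'$ on $\mathcal O$ that agree with $x$ in the following quantities:

- the total mass of each split job;
- the total mass of each group, in both orders;
- the total mass of the crossing options in $\mathcal O$;
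- for each block $b$, the volume $\sum_{o\in\mathcal O}x_o\sum_yv_o(b,y)$.

These vectors form a nonempty polytope, defined by nonnegativity and at most $n'+n'/4+m+3$ equations. Compute a vertex $x'$, and leave the masses outside $\mathcal O$ unchanged. A vertex has no more positive entries than there are equations. Each of the $n'$ jobs needs one positive entry, and a split job needs two. Hence at most $n'/4+m+3\le n'/2$ jobs remain split.

It remains to bound the change in the loads. A prefix of either order consists of complete groups and part of one group, so its mass changes by at most 9. The mass of any consecutive segment of either order therefore changes by at most 18.

Fix a block $b$ and clocks $y<y'$. In any assignment, the difference $\mathrm{load}(b,y')-\mathrm{load}(b,y)$ equals $\mu_1-\mu_2$, where

- $\mu_1$ is the mass of the options whose first cell lies in block $b$ and has clock in $\{y+1,\dots,y'\}$;
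- $\mu_2$ is the mass of the options whose last cell lies in block $b$ and has clock in $\{y,\dots,y'-1\}$.

Within $\mathcal O$, these two sets are segments of the first and second order, respectively. So the function

$$y\longmapsto\mathrm{load}_{x'}(b,y)-\mathrm{load}_x(b,y)$$

varies by at most 36. Its sum over all clocks is zero, because the volume of block $b$ is preserved. It is therefore at most 36 everywhere.

Each round solves a linear program with at most $nK$ variables. It multiplies the common denominator of the masses by at most a subdeterminant of an integer matrix of polynomial size. The whole procedure thus takes polynomial time. ∎
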